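# A universal dictionary for network patches and the limits of Network Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network Dictionary Learning (NDL) fits a small dictionary to the $k\times k$ adjacency patterns seen along random walks in a network. Its convergence guarantees do not say how much the dictionary gains from having been fitted. We determine this gain. We construct one dictionary, using no data, with $O(r\varepsilon^{-1}\log^3(kn)\log^4 k)$ atoms. On every undirected weighted network with at most $n$ nodes, its relative error is at most $\varepsilon$ above that of the best $r$-atom dictionary for that network. Conversely, we construct networks on which a bounded number of learned nonnegative atoms outperforms any given dictionary with $c\min\{k^2,\log^3 n\}/\log^3 k$ atoms. Thus the largest factor by which learning can shrink a network dictionary is $\min\{k^2,\log^3 n\}$, up to powers of $\log k$. The exponent $3$ is sharp even for simple graphs.

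## 1. Introduction

A dictionary represents complicated data by linear combinations of a few atoms. It may be fixed in advance, like a Fourier or wavelet basis, or learned from the data. For general distributions on $\mathbb R^d$, learning can save a factor of order $d$ in the number of atoms, since the data may lie on an unknown line. For structured data the saving may be much smaller.

Lyu, Needell, and Balzano [LNB20] introduced dictionary learning for networks. Their NDL algorithm samples walks on $k$ nodes using the Markov chains of [LMS23], records the $k\times k$ adjacency matrix, or *patch*, of each walk, and applies online nonnegative matrix factorization to these patches. Their analysis concerns convergence to critical points of the expected loss. They leave global optimality to future work, and they point out that convergence does not tell us how well the dictionary approximates the data.

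We ask how much any improvement of NDL could achieve. Suppose that one had unlimited samples and could compute a global optimum. How much better would the result be than a dictionary chosen without looking at the network?

### 1.1. Theoretical contribution

Theorem 3.1 bounds the error of every learned dictionary from below by the error of one explicit dictionary of piecewise polynomials, up to a small additive term. It assumes nothing about degrees, sparsity, or mixing, and it holds for every number of atoms. Theorem 3.2 shows that the factor $\log^3 n$ in this comparison cannot be improved. In particular, learning can save a power of $k$ only on networks of size $\exp(k^{\Omega(1)})$.

The closest earlier work is that of Lyu, Kureh, Vendrow, and Porter [LKVP24]. They bound the error of network reconstruction from above by the error on patches. They also observe that a dictionary learned from one network often reconstructs unrelated networks fairly well, which they attribute to sparsity. Their patches come from self-avoiding walks, and Remark 3.4 shows that this changes the worst case completely. The impossibility theorem of Seshadhri et al. [SSSG20] concerns a different object, a low-rank embedding of the whole network. We know of no earlier bound on the advantage of learned over fixed dictionaries for network patches.

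Our proof of Theorem 3.1 uses the smoothness of the second-moment kernel of the patch away from its singularities. We compress it with piecewise polynomials, following Beylkin–Coifman–Rokhlin [BCR91] and Alpert [Alp93], arranged in a hyperbolic cross [Smo63]. This costs a factor $\log n$ in each of the two coordinates. A further $\sqrt{\log n}$ per coordinate arises because the edges of a patch may concentrate in an unknown region. We limit this concentration by a second-order version of Sağlam's near log-convexity of matrix powers [Sağ18]. The example in Theorem 3.2 forces both costs at once.

## 2. Background

### 2.1. Network patches and dictionaries

A *network* $\mathcal G=(V,A)$ consists of a finite node set and a weight matrix $A:V^2\to[0,\infty)$. For $\mathbf x=(x_1,\dots,x_k)\in V^k$, the patch $A_{\mathbf x}$ is defined by $A_{\mathbf x}(a,b)=A(x_a,x_b)$. Given a law for $\mathbf x$, NDL seeks nonnegative atoms $W_1,\dots,W_r\in\mathbb R^{k\times k}$ that minimize
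$$
\mathbb E\Big[\inf_{h\ge0}\ \big\|A_{\mathbf x}-\textstyle\sum_i h_iW_i\big\|_F^2+\lambda\|h\|_1\Big]. \tag{1}
$$
For a subspace or cone $W\subseteq\mathbb R^{k\times k}$, define the *relative error*
$$
\operatorname{err}_{\mathcal G}(W)=\frac{\mathbb E\,\operatorname{dist}(A_{\mathbf x},W)^2}{\mathbb E\,\|A_{\mathbf x}\|_F^2}\in[0,1],
$$
where the distance is in Frobenius norm. For every $\lambda\ge0$ and any constraints on atoms or codes, the loss (1) divided by $\mathbb E\|A_{\mathbf x}\|_F^2$ is at least the relative error of the span of the atoms. Lower bounds for subspaces therefore apply to all these variants of NDL.

### 2.2. Notation

Logarithms are natural. We write $X\lesssim Y$ or $X=O(Y)$ for an inequality with an absolute constant. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices.

A *pixel* is an element of $\mathcal T=\{(a,b):1\le a<b\le k\}$. Its three *gaps* are
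$$
g_0=a-1,\qquad g_1=b-a,\qquad g_2=k-b.
$$

## 3. Statement of main results

### 3.1. Setup and assumptions

Fix integers $k,n\ge3$.

**(A1)** The network has at most $n$ nodes, and $A$ is symmetric, nonzero, and zero on the diagonal.

**(M1)** The probability of $\mathbf x$ is proportional to $\prod_{a<k}A(x_a,x_{a+1})$.

**(M1)′** The sequence $\mathbf x$ is a random walk with transition probabilities $A(u,v)/\deg(u)$, where $\deg(u)=\sum_vA(u,v)$, started from the law proportional to $\deg$.

The law (M1) is the law $\pi_{F\to\mathcal G}$ of the $k$-chain motif in [LNB20, Cor. 6.1]. On a simple graph it is uniform over walks. The law (M1)′ is the one sampled by the approximate Pivot chain of that paper.

### 3.2. Statement of main results

**Theorem 3.1.** *For every integer $N\ge1$ there is a subspace $U\subseteq\mathbb R^{k\times k}$ of dimension at most $N$, depending only on $k,n,N$, with the following property. Under (A1) and either (M1) or (M1)′, every subspace $W$ of dimension at most $r$ satisfies*
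$$
\operatorname{err}_{\mathcal G}(W)\ \ge\ \operatorname{err}_{\mathcal G}(U+W)\ \ge\ \operatorname{err}_{\mathcal G}(U)-C\,\frac rN\,\log^3(kn)\log^4k,
$$
*where $C$ is an absolute constant.*

The theorem does not assert that patches are approximately low-dimensional. It says that whenever $U$ approximates them poorly, so does every sufficiently smaller dictionary, even when that dictionary is used together with $U$.

**Theorem 3.2.** *For each $\varepsilon\in(0,1)$ there are $r=O(1/\varepsilon)$ and $c_\varepsilon>0$ such that the following holds. Suppose that*
$$
1\le N\le c_\varepsilon\,\frac{\min\{k^2,\log^3n\}}{\log^3k},
$$
*and let $U\subseteq\mathbb R^{k\times k}$ be any subspace of dimension at most $N$.*

**(i)** *There are a connected non-bipartite network satisfying (A1) and a cone $W$ generated by $r$ binary atoms such that, under (M1),*
$$
\operatorname{err}_{\mathcal G}(W)\le\varepsilon,\qquad \operatorname{err}_{\mathcal G}(U)\ge 1/200 .
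$$

**(ii)** *If $k\le(\log n)^{3/2}$, the network can be taken to be a simple graph.*

Let $N_\varepsilon(r)$ be the least dimension of a subspace $U$ such that, under (M1), $\operatorname{err}_{\mathcal G}(U)\le\operatorname{err}_{\mathcal G}(W)+\varepsilon$ for all networks satisfying (A1) and all $r$-atom dictionaries $W$.

**Corollary 3.3.** *For $0<\varepsilon\le1/500$ there is $c'_\varepsilon>0$ such that*
$$
c'_\varepsilon\,\frac{\min\{k^2,\log^3n\}}{\log^3k}\ \le\ \sup_{r\ge1}\frac{N_\varepsilon(r)}r\ \lesssim\ \varepsilon^{-1}\min\{k^2,\log^3n\}\log^7k .
$$
*This holds whether or not the learned atoms and their codes are required to be nonnegative.*

*Proof.* For the upper bound, use Theorem 3.1, the inequality $\log(kn)\le2\log k\log n$, and $N_\varepsilon(r)\le k^2$. For the lower bound, use Theorem 3.2. If its range of $N$ is empty, use $N_\varepsilon(r)\ge1$, which follows from the network with a single edge. ∎

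Taking $k=\lfloor(\log n)^{3/2}\rfloor$ shows that the exponent $3$ in Theorem 3.1 cannot be lowered, even for simple graphs and even at the cost of any fixed power of $\log k$.

The fixed dictionary is allowed signed codes. Sharpness is proved only for (M1), and we have not optimized the powers of $\log k$. The results are asymptotic and give no useful numerical bound at the scale $k=21$ of the experiments in [LNB20].

**Remark 3.4.** Theorem 3.1 fails for uniformly random *self-avoiding* walks. Let $n=k$ be odd. Take the path $1,2,\dots,k$ and add any graph on its even nodes. The $(k+1)/2$ odd nodes are independent, so a self-avoiding walk on $k$ nodes must alternate between odd and even nodes. It is therefore the path or its reversal, and two atoms have error zero.

Now choose the $m=\binom{(k-1)/2}{2}$ possible added edges by fair coins. The expected squared distance of these $m$ entries from a fixed $N$-dimensional subspace is at least $(m-N)/4$. Hence, for self-avoiding walks, learning can save a factor of order $k^2$ already on $k$ nodes.

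## 4. Proof of Theorem 3.1

Projecting a subspace onto the symmetric matrices with zero diagonal increases neither its dimension nor its error. In this section and the next we may therefore identify patches and atoms with vectors in $\mathbb R^{\mathcal T}$.

Rescale so that $\max A=1$, let $Y\in\mathbb R^{\mathcal T}$ be the random patch, and put
$$
M=\mathbb E[YY^T],\quad p(z)=M(z,z),\quad \mathcal E=\mathbb E\|Y\|^2,\quad D=\log(kn),\quad \eta=(kn)^{-10}.
$$
We will construct $U$ so that
$$
\langle f,Mf\rangle\lesssim \frac{D^3\log^4k}{N}\,\mathcal E\,\|f\|^2\qquad\text{for all } f\perp U. \tag{2}
$$

### 4.1. Preliminary bounds

**Proposition 4.1.** *There are $\alpha\in[0,1]^V$ and a symmetric nonnegative matrix $B$ with $\|B\|=1$ such that*
$$
\mathbb P(\mathbf x)=\alpha(x_1)\alpha(x_k)\prod_{a<k}B(x_a,x_{a+1}).
$$
*Moreover, $\mathcal E\ge n^{-6}/8$.*

*Proof.* Under (M1), take $B=A/\|A\|$ and $\alpha\equiv(\mathbf 1^TB^{k-1}\mathbf 1)^{-1/2}$. Here $\alpha\le1$, because the sum of the entries of a nonnegative matrix is at least its norm. Under (M1)′, delete isolated nodes and take $B(u,v)=A(u,v)/\sqrt{\deg(u)\deg(v)}$ and $\alpha^2=\deg/\sum_u\deg(u)$.

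In both cases $\mathbb P(x_1=u,x_2=v)\le nA(u,v)$. Under (M1) this holds because $\|A\|\ge1$ and all entries of powers of $B$ are at most $1$. Under (M1)′ the probability is $A(u,v)/\sum_w\deg(w)$. Hence $A(x_1,x_2)\ge n^{-3}/2$ with probability at least $1/2$. ∎

Put $d=\lceil C_0D\rceil$, where $C_0$ is a large absolute constant. Let $\mathcal P_1$ be the space of functions on $\mathbb Z$ that agree with a polynomial of degree at most $d$ on each parity class. Let $\mathcal P=\mathcal P_1\otimes\mathcal P_1$.

Call a function *tame* on a set if it is constant there, or if it has constant nonzero sign and its absolute value varies by a factor of at most $8$. Call $f,f'\in\mathbb R^{\mathcal T}$ *decoupled* if $|\langle f,Mf'\rangle|\le\eta\|f\|_1\|f'\|_1$.

**Proposition 4.2.** *The following hold.*

**(i)** *Let $f\perp\mathcal P$ be supported on a set of pixels $(a,b)$ on which the three gaps are tame. Suppose that, for each $(a',b')\in\operatorname{supp}f'$, the functions*
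$$
a-a',\qquad a-b',\qquad b-a',\qquad b-b' \tag{3}
$$
*are also tame on that set. Then $f$ and $f'$ are decoupled.*

**(ii)** *Suppose that $f=\sum_if_i$, where the $f_i$ have disjoint supports and each is decoupled from all but $O(1)$ of the others. Then*
$$
\langle f,Mf\rangle\lesssim\sum_i\langle f_i,Mf_i\rangle+\eta k^2\|f\|^2.
$$

**(iii)** *For every $f$, we have $\langle f,Mf\rangle\le\|f\|^2\sum_{z\in\operatorname{supp}f}p(z)$.*

*Proof.* For (i), fix $(a',b')$. The relative order of $a,b,a',b'$ is constant on the set. The five spacings $e_0,\dots,e_4$ between $1$, these four times in increasing order, and $k$ are therefore tame affine functions of $(a,b)$. By Proposition 4.1, $M((a,b),(a',b'))$ is a sum of at most $n^6$ terms
$$
c(v_0,\dots,v_5)\prod_{i=0}^4B^{e_i}(v_i,v_{i+1}),
$$
with coefficients in $[0,1]$ that do not depend on $(a,b)$.

A nonconstant spacing $e$ takes values in some interval $[u,8u]$ with $u\ge1$. For $0<\lambda\le1$, the function $\zeta\mapsto\lambda^\zeta$ is bounded by $1$ on the disc $|\zeta-8u|\le8u$. By Cauchy's estimate, its Taylor polynomial of degree $s$ about $8u$ has error at most $8(7/8)^s$ on $[u,8u]$. Zero eigenvalues do not contribute to $B^e$, and $(-1)^e$ is constant on parity classes. By the spectral theorem, each entry of $B^e$ is thus within $8(7/8)^s$ of a polynomial of degree $s$ on each parity class.

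Take $s=\lfloor d/5\rfloor$ and $C_0$ large. Then $M(\cdot,(a',b'))$ is uniformly within $\eta$ of an element of $\mathcal P$ on the set, which proves (i).

For (ii), the decoupled pairs contribute at most $\eta\|f\|_1^2\le\eta k^2\|f\|^2$. For the other pairs use $2|\langle f_i,Mf_j\rangle|\le\langle f_i,Mf_i\rangle+\langle f_j,Mf_j\rangle$. Part (iii) is the Cauchy–Schwarz inequality for $\langle f,Y\rangle$. ∎

The next lemma limits how sharply an entry of $B^t$ can peak as a function of $t$.

**Lemma 4.3.** *Let $H\ge1$, and let $B$ be a symmetric matrix with $\|B\|=1$ and all entries at least $e^{-H}$. For all indices $x,o$ and all integers $t\ge3$,*
$$
\log\frac{B^t(x,o)^2}{B^{t-2}(x,o)\,B^{t+2}(x,o)}\le CH\big(t^{-2}+e^{-t/(CH)}\big),
$$
*where $C$ is an absolute constant.*

The proof is in Appendix A.

### 4.2. Construction of the universal dictionary

Let $g_*$ be the power of two in $[C_1D\log k,\,2C_1D\log k)$, where $C_1$ is a large absolute constant. A gap $g<g_*$ is *short*, and its *label* is $g$. Any other gap is *long*, and its label is the power of two $\gamma$ with $\gamma\le g<2\gamma$. A *zone* $Z$ is the nonempty set of all pixels with a given triple of labels $(\gamma_0,\gamma_1,\gamma_2)$.

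Enlarge $Z$ to $Z^+$ by keeping the short gaps fixed and letting each long gap $g_i$ range over $[\gamma_i/2,3\gamma_i]$. Define $Z^{++}$ likewise, using $[\gamma_i/4,4\gamma_i]$. The gaps are tame on $Z^+$, and each pixel belongs to $O(1)$ of the sets $Z^{++}$.

In each zone, set aside one gap with the largest label and call the other long gaps *free*. The *dimension* of the zone is the number of free gaps. Let $\operatorname{vol}(Z)$ be the product of their labels. Two gaps determine a pixel, so $|Z^+|\lesssim\operatorname{vol}(Z)$.

The largest gap is at least $(k-1)/3$. Consequently there are $O(\log^2k)$ zones of dimension two, $O(g_*\log k)$ of dimension one, and $O(g_*^2)$ of dimension zero.

**Proposition 4.4.** *Let $p_Z=\max_{Z^+}p$. Then $\sum_Z\operatorname{vol}(Z)\,p_Z\lesssim D\,\mathcal E$.*

*Proof.* For a pixel $z$ with gaps $g_0,g_1,g_2$,
$$
p(z)=\sum_{v_0,\dots,v_3}\alpha(v_0)\alpha(v_3)A(v_1,v_2)^2\prod_{i=0}^2B^{g_i}(v_i,v_{i+1}). \tag{4}
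$$
Let $\widetilde B$ be $B+(kn)^{-20}\mathbf 1\mathbf 1^T$ divided by its norm, and define $\widetilde p$ by (4) with $\widetilde B$ in place of $B$. Since $\|\widetilde B^g-B^g\|\le2gn(kn)^{-20}$, we have $|\widetilde p-p|\le\eta$. Lemma 4.3 applies to $\widetilde B$ with $H=21D$. If $C_1$ is large, its bound is $O(D/t^2)$ for $g_*/4\le t\le k$.

Fix $z\in Z^+$. Consider the displacements $h$ that change each free gap $g_i$ by an even integer of size at most $\gamma_i/(8\sqrt D)$, with the compensating change in the gap that was set aside. There are $\gtrsim\operatorname{vol}(Z)/D$ of them. Each long gap changes by at most $\gamma_i/(4\sqrt D)$, so $z\pm h\in Z^{++}$.

If a long gap $g$ with label $\gamma$ changes by $2s$, summing second differences gives
$$
\widetilde B^{g+2s}(u,v)\,\widetilde B^{g-2s}(u,v)\ge e^{-O(s^2D/\gamma^2)}\,\widetilde B^{g}(u,v)^2\gtrsim\widetilde B^{g}(u,v)^2 .
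$$
Applying the AM–GM inequality to each term of (4), we get $\widetilde p(z)\lesssim\widetilde p(z+h)+\widetilde p(z-h)$. Summing over $h$ yields
$$
\operatorname{vol}(Z)\,\widetilde p(z)\lesssim D\sum_{z'\in Z^{++}}\widetilde p(z').
$$
By bounded overlap, the sum in the proposition is $O(D\mathcal E+D\eta k^4)$. This is $O(D\mathcal E)$ by Proposition 4.1. ∎

**Lemma 4.5.** *For each zone $Z$ and each $R\ge1$ there is a subspace $U_Z\subseteq\mathbb R^Z$, independent of the network, such that the following hold.*

**(i)** *For zones of dimension $0$, $1$, and $2$, the dimension of $U_Z$ is $O(1)$, $O(RD)$, and $O(RD^2\log k)$, respectively.*

**(ii)** *Every $f\in\mathbb R^Z$ with $f\perp U_Z$ satisfies*
$$
\langle f,Mf\rangle\lesssim\log k\,\Big(\frac{\operatorname{vol}(Z)p_Z}R+\eta k^2\Big)\|f\|^2 .
$$

*Proof.* If $\operatorname{vol}(Z)\le R$, take $U_Z=\mathbb R^Z$. This covers dimension zero. Otherwise choose $S=2^m$ with $\operatorname{vol}(Z)/R\le S<2\operatorname{vol}(Z)/R$, so that $1\le m\lesssim\log k$. Put $\Theta=Sp_Z+\eta k^2$. For (ii), it suffices to show $\langle f,Mf\rangle\lesssim m\Theta\|f\|^2$.

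*Dimension one.* The zone is a run of consecutive pixels in a row, a column, or a diagonal. Cut it into $O(R)$ runs of $S$ pixels, the last possibly shorter. Let $U_Z$ be the sum of the restrictions of $\mathcal P$ to these runs. Each restriction has dimension $O(D)$.

Fix a run and a pixel $(a',b')\in Z$. In a row or column, three of the functions (3) are constant or equal to $\pm g_1$. The fourth is tame unless $(a',b')$ lies in the same or an adjacent run. On a diagonal, each function in (3) varies by less than $S$ on the run, so it is tame unless it takes a value in $[-S,S]$. This again excludes only $O(1)$ runs. Proposition 4.2 gives $\langle f,Mf\rangle\lesssim\Theta\|f\|^2$.

*Dimension two.* Partition $\mathbb Z^2$ into a grid of rectangles $I\times J$ with
$$
|I|=\tfrac14\min(\gamma_0,\gamma_1),\qquad |J|=\tfrac14\min(\gamma_1,\gamma_2).
$$
Call those meeting $Z$ *tiles*. They lie in $Z^+$.

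If $\gamma_0\le\gamma_1$, then on $Z$ the coordinates $a$ and $b$ range over intervals of lengths at most $4|I|$ and $8|J|$, so there are $O(1)$ tiles. The same conclusion holds if $\gamma_2\le\gamma_1$. In the remaining case we call $Z$ a *strip*. Its tiles are squares of side $\gamma_1/4$ within distance $3\gamma_1$ of the diagonal, and $a$ ranges over an interval of length $O(\operatorname{vol}(Z)/\gamma_1)$.

*Case 1: $S>|I||J|$.* If $Z$ is not a strip, then $|Z|\lesssim S$. Take $U_Z=0$ and use Proposition 4.2(iii).

If $Z$ is a strip, cut it according to intervals of length $\ell=16S/\gamma_1>\gamma_1$ for the coordinate $a$. There are $O(R)$ pieces, each with at most $16S$ pixels. Let $U_Z$ be the sum of the restrictions of $\mathcal P$ to them. On a given piece, both coordinates lie in one interval of length $3\ell$. The functions (3) are therefore tame there unless $(a',b')$ belongs to one of $O(1)$ pieces, and Proposition 4.2 applies as before.

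*Case 2: $S\le|I||J|$.* Fix a tile. For $2^i\le|I|$, divide $I$ into consecutive blocks of length $2^i$, and let $\mathcal V_i\subseteq\mathbb R^I$ be the sum of the restrictions of $\mathcal P_1$ to these blocks. Set $\mathcal V_i=0$ for $2^i>|I|$. Thus $\mathbb R^I=\mathcal V_0\supseteq\mathcal V_1\supseteq\cdots$. Define $\mathcal V'_j\subseteq\mathbb R^J$ in the same way, and put
$$
U_{I\times J}=\sum_{i+j=m}\mathcal V_i\otimes\mathcal V'_j .
$$
This space has dimension $O(mD^2|I||J|/S)$. It contains the restriction of $\mathcal P$ to the tile, because $2^m\le|I||J|$. Let $U_Z$ be the sum over all tiles of the restrictions of these spaces to $Z$. Then $\dim U_Z\lesssim mD^2|Z^+|/S$, which gives (i).

Let $g$ be the restriction of $f$ to a tile, so $g\perp U_{I\times J}$. Let $\Pi_i$ be the orthogonal projection onto $\mathcal V_i$. Since $g\perp\mathcal V_m\otimes\mathbb R^J$, there is an orthogonal decomposition
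$$
g=\sum_{i=0}^{m-1}g^{(i)},\qquad g^{(i)}=\big((\Pi_i-\Pi_{i+1})\otimes \mathrm{Id}\big)g\ \in\ \mathcal V_{i+1}^\perp\otimes(\mathcal V'_{m-i})^\perp .
$$
For fixed $i$, divide the tile into cells with sides $\min(2^{i+1},|I|)$ and $\min(2^{m-i},|J|)$. Each cell has at most $2S$ pixels.

Suppose that the $I$-sides of two cells are neither equal nor adjacent. On each segment of the first cell with $b$ fixed, $g^{(i)}$ is orthogonal to $\mathcal P$. For $(a',b')$ in the second cell, the functions (3) are tame on this segment. Indeed, two are constant, $a-a'$ is tame by separation, and $b'-a\in[\gamma_1/2,3\gamma_1]$. Summing over the segments shows that the parts of $g^{(i)}$ on the two cells are decoupled. The same argument applies to the $J$-sides.

Each cell thus has at most nine exceptions, and Proposition 4.2 gives $\langle g^{(i)},Mg^{(i)}\rangle\lesssim\Theta\|g^{(i)}\|^2$. By Cauchy–Schwarz, $\langle g,Mg\rangle\lesssim m\Theta\|g\|^2$.

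Finally, $g$ is decoupled from the parts of $f$ on all but $O(1)$ tiles. This is vacuous unless $Z$ is a strip. In a strip it follows from Proposition 4.2(i), since $g\perp\mathcal P$ and only $O(1)$ tiles lie within distance $20\gamma_1$ of a given one. Proposition 4.2(ii) completes the proof. ∎

**Proof of Theorem 3.1.** Let $U=\bigoplus_ZU_Z$. The count of zones gives
$$
\dim U\lesssim RD^2\log^3k+RDg_*\log k+g_*^2,
$$
so $\dim U\le C_2RD^2\log^3k$ for an absolute constant $C_2\ge1$. Choose $R=N/(C_2D^2\log^3k)$. If $R<1$, then (2) holds with $U=0$, since $\|M\|\le\mathcal E$. If $N\ge k^2$, it holds with $U=\mathbb R^{\mathcal T}$. We may therefore assume $1\le R\le k^2$.

For $f\perp U$, let $f_Z$ be its restriction to $Z$. Lemma 4.5, Cauchy–Schwarz, and Propositions 4.4 and 4.1 give
$$
\langle f,Mf\rangle\le\Big(\sum_Z\langle f_Z,Mf_Z\rangle^{1/2}\Big)^2\lesssim\log k\,\Big(\frac{D\mathcal E}R+\eta k^4\Big)\|f\|^2\lesssim\frac{D\log k}R\,\mathcal E\,\|f\|^2 .
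$$
This is (2).

Now let $f_1,\dots,f_s$ be an orthonormal basis of the orthogonal complement of $U$ in $U+W$. Then $s\le r$, and
$$
\operatorname{err}_{\mathcal G}(U)-\operatorname{err}_{\mathcal G}(U+W)=\mathcal E^{-1}\sum_{j=1}^s\langle f_j,Mf_j\rangle .
$$
The theorem follows from (2). ∎

## 5. Proof of Theorem 3.2

We hide an $L\times L$ pattern of unknown frequency at one of order $L$ possible locations in the patch. The walk finds the location by waiting through order $L$ geometric delays, as in Erlang's method of stages. The network will need only $\exp(O(L\log k))$ nodes.

It suffices to take $\varepsilon\le1/10$ and prove the theorem with error $O(\varepsilon)$ for $W$. For a small absolute constant $c_0$, set
$$
L=\Big\lfloor c_0\frac{\min\{k^{2/3},\log n\}}{\log k}\Big\rfloor,\qquad \tau=\lfloor\varepsilon\sqrt L\rfloor .
$$
By choosing $c_\varepsilon$ small, we may assume that $L$ is as large as needed in terms of $\varepsilon$, that $\tau\ge2$, and that
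$$
N\le\tau^2L^2/16,\qquad L^{3/2}\log k\le c_0k,\qquad L\log k\le c_0\log n. \tag{5}
$$

### 5.1. An ideal patch

For parameters $j_1,j_2\in\{1,\dots,\tau\}$, put $w_l=j_l\lceil4L/\tau\rceil$ and $w=w_1+w_2\le10L$. Consider *types* $0,1,\dots,m$, arranged in the following order:

1. the source $0$;
2. $w_1$ *wells*;
3. a first *tunnel* of $2L$ types;
4. $w_2$ further wells;
5. a second tunnel of $2L$ types;
6. the center $m$.

Thus $m\le15L$. In each tunnel, the type at offset $2i$ is called *hub* $i$, for $0\le i<L$.

A sequence of $k$ types is *direct* if it passes through $0,1,\dots,m,\dots,1,0$ in this order and pauses only at wells and at the center. Such a sequence is determined by the numbers $T_1,\dots,T_{2w}\ge1$ of positions occupied by its well visits, subject to $\sum T_i\le k-8L-3$.

Sample the $T_i$ as independent geometric variables with mean $\tau$, conditioned on this constraint. By (5), for small $c_0$ the constraint fails with probability at most
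$$
2w\,\mathbb P\big(T_1>k/(4w)\big)\le k^{-2}. \tag{6}
$$

Let $E_{ij}\in\mathbb R^{\mathcal T}$ be the indicator of the four pixels that pair a visit to hub $i$ of the first tunnel with a visit to hub $j$ of the second. For parameters $\theta_1,\theta_2,\varphi\in\mathbb R/\mathbb Z$, define
$$
\chi_{ij}=\mathbf 1\big(\theta_1i+\theta_2j+\varphi\in[0,\tfrac12)\bmod1\big),\qquad Y^0=\sum_{0\le i,j<L}\chi_{ij}E_{ij}.
$$
Note that $\|Y^0\|^2\le4L^2$.

**Proposition 5.1.** *The parameters $j_1,j_2,\theta_1,\theta_2,\varphi$ can be chosen so that the following hold.*

**(i)** $\mathbb E\operatorname{dist}(Y^0,U)^2\ge L^2/32$.

**(ii)** *Some cone $W$ generated by $16\lceil1/\varepsilon\rceil$ binary atoms satisfies $\mathbb E\operatorname{dist}(Y^0,W)^2\lesssim\varepsilon L^2$.*

*Proof.* Put $t_1=2+w_1\tau$ and $t_2=t_1+2L+w_2\tau$. Hub $i$ of tunnel $l$ is visited at positions
$$
t_l+\xi_l+2i\qquad\text{and}\qquad k+1-(t_l+\xi_l'+2i).
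$$
Each of the four integer offsets $\xi_l,\xi_l'$ is a sum of at most $w$ of the variables $T_1-\tau,\dots,T_{2w}-\tau$. By (6), its second moment is at most $2w\tau^2\le20\varepsilon^2L^2$.

To prove (i), let $\Pi$ be the orthogonal projection onto $U$, and let $e_z$ be the unit vector of a pixel $z$. As $(j_1,j_2)$ varies, the $\tau^2$ windows
$$
[t_1-L,t_1+3L)\times[t_2-L,t_2+3L)
$$
are disjoint. Since $\sum_z\|\Pi e_z\|^2\le N$, we can choose a window whose pixels contribute at most $L^2/16$ to this sum. With probability at least $1/2$ we have $|\xi_1|,|\xi_2|\le L$. On that event, all pixels $z_{ij}=(t_1+\xi_1+2i,\,t_2+\xi_2+2j)$ lie in the window.

Choose $\theta_1,\theta_2,\varphi$ independently and uniformly. Then the $\chi_{ij}$ are pairwise independent fair bits. For a fixed type sequence in the event above,
$$
\begin{aligned}
\mathbb E_{\theta,\varphi}\|(\mathrm{Id}-\Pi)Y^0\|^2
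&\ge\frac14\sum_{i,j}\|(\mathrm{Id}-\Pi)E_{ij}\|^2
\ge\frac14\sum_{i,j}\big(1-\langle E_{ij},\Pi e_{z_{ij}}\rangle\big)^2\\
&\ge\frac14\sum_{i,j}\Big(\frac12-4\|\Pi e_{z_{ij}}\|^2\Big)\ge\frac{L^2}{16}.
\end{aligned}
$$
Here we used $(1-x)^2\ge\frac12-x^2$ and $\|E_{ij}\|^2=4$. Hence (i) holds for a set of $(\theta_1,\theta_2,\varphi)$ of positive measure. Fix a point of this set at which $1,\theta_1,\theta_2$ are rationally independent.

To prove (ii), split $Y^0$ into four blocks, according to whether the outward or the return passage through each tunnel is used. In one block, the entry $\chi_{ij}$ sits at $\phi(\xi+2i,\xi'+2j)$. Here $\xi,\xi'$ are the two relevant offsets, and $\phi$ is a deterministic isometry of $\mathbb Z^2$.

Write $\xi=2s+e$ and $\xi'=2s'+e'$ with $e,e'\in\{0,1\}$. Apart from at most $2L(|s|+|s'|)$ entries, the block agrees with the array that has value $\chi_{i-s,j-s'}$ at $\phi(e+2i,e'+2j)$ for $0\le i,j<L$, and zero elsewhere. The expected number of exceptions is $O(\varepsilon L^2)$. This array indicates whether $\theta_1i+\theta_2j$ lies in a certain half circle.

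Partition the circle into $\lceil1/\varepsilon\rceil$ arcs, each containing at most $\lceil\varepsilon L^2\rceil$ of the $L^2$ distinct points $\theta_1i+\theta_2j$. For each block, each pair $(e,e')$, and each arc, take as an atom the indicator of the pixels $\phi(e+2i,e'+2j)$ with $0\le i,j<L$ whose point lies in that arc. Every half circle is a union of arcs and parts of at most two arcs. So a sum of atoms matches the array up to $2\lceil\varepsilon L^2\rceil$ entries. Adding the four blocks proves (ii). ∎

### 5.2. Realization by a network

**Proposition 5.2.** *For every choice of the parameters, the following hold under (M1).*

**(i)** *There is a connected non-bipartite network satisfying (A1) whose patch $Y$ can be coupled with $Y^0$ so that $\mathbb E\|Y-Y^0\|^2=O(1)$.*

**(ii)** *There is such a simple graph with $\mathbb E\|Y-Y^0\|^2=O(k)$.*

*Proof.* Put $\delta=k^{-3}$. Define a symmetric matrix $Q$ on types by $Q(s,s+1)=\delta$, by $Q(s,s)=1-1/\tau$ at wells, and by $Q(m,m)=1$. Its other entries are zero. Give each type sequence the product of the entries of $Q$ along it as its weight.

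We first show that direct sequences carry almost all the weight of sequences from $0$ to $0$. Let $\Omega=\delta^{2m}\tau^{2w}$. The weight of a direct sequence is $\Omega$ times the unconditioned probability of its durations. By (6), the direct sequences have total weight at least $\Omega(1-k^{-2})$.

Sequences from $0$ to $0$ that miss the center have total weight at most
$$
(1-1/\tau+2\delta)^{k-1}\le e^{-(k-1)/(2\tau)}\le k^{-2}\delta^{2m},
$$
where the last inequality follows from (5) for small $c_0$.

For $s<m$, let $G_s$ be the total weight of closed walks at $s$, of any length, inside $\{0,\dots,s\}$. Then $G_0=1$ and $G_s=(1-Q(s,s)-\delta^2G_{s-1})^{-1}$. By induction,
$$
G_s\le\frac{1+4\delta^2\tau^2}{1-Q(s,s)}\le2\tau .
$$
Cut a sequence that reaches the center at its first visits to $1,\dots,m$ and at its last visits to $m,\dots,1$. The length of the middle closed walk at $m$ is determined by the other pieces, and such closed walks have total weight at most $(1+2\delta)^k$. The sequences that reach the center therefore have total weight at most
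$$
\delta^{2m}(1+2\delta)^k\prod_{s<m}G_s^2=\Omega\,(1+O(k^{-2})).
$$
It follows that
$$
Q^{k-1}(0,0)=\Omega\,(1+O(k^{-2})). \tag{7}
$$

For (i), put $K=k^{6m+4}$. Give type $s$ a class of $n_s$ nodes, where $n_0=K^6$, each hub has $n_s=1$, and every other type has $n_s=K^4$. Assign weights as follows:

- Nodes of different types $s,s'$ are joined with weight $KQ(s,s')/\sqrt{n_sn_{s'}}$.
- Distinct nodes of the same type $s$ are joined with weight $KQ(s,s)/(n_s-1)$.
- In addition, hub $i$ of the first tunnel and hub $j$ of the second are joined by a *chord* of weight $\chi_{ij}$.

No two hubs are consecutive types, so all weights other than chords are at most $1/K$. The network is connected and contains triangles. It has $k^{O(L)}\le n$ nodes by (5).

Let $Q'$ be $Q$ with the entries $\chi_{ij}/K$ inserted symmetrically at the hub pairs. From any node of type $s$, the total weight to nodes of type $s'$ is $KQ'(s,s')\sqrt{n_{s'}/n_s}$. Hence the walks with type sequence $(s_1,\dots,s_k)$ have total weight
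$$
K^{k-1}\sqrt{n_{s_1}n_{s_k}}\ \prod_{a<k}Q'(s_a,s_{a+1}).
$$
After division by $K^{k-1}n_0$, these weights sum to $\langle u,(Q')^{k-1}u\rangle$, where $u_s=\sqrt{n_s/n_0}$. The vector $u$ is within $k/K$ of the unit vector at $0$, and $\|Q'-Q\|\le k/K$. Both matrices have norm at most $1+3\delta$. The sum therefore differs from $Q^{k-1}(0,0)$ by $O(k^2/K)=O(k^{-2}\Omega)$.

By (7), the type sequence is direct with probability $1-O(k^{-2})$. Conditioned on this event, it has exactly the law in Section 5.1, and $\|Y-Y^0\|\le k/K$. On the complementary event, sample $Y^0$ independently and use $\|Y-Y^0\|^2\le k^2$. This proves (i).

For (ii), put $P=k^3K^4\tau(K^4-1)$. Each number $PA(u,v)$ is an integer, and it is at least $2$ when positive. Order $V$ and choose independent uniform shifts $\zeta_{uv}\in\mathbb Z_P$ for $u<v$. Define a simple graph on $V\times\mathbb Z_P$ by joining $(u,y)$ and $(v,y')$, for $u<v$, when
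$$
y'-y-\zeta_{uv}\in\{1,\dots,PA(u,v)\}\pmod P .
$$
It has $k^{O(L)}\le n$ nodes. The nodes $(u,y)$ and $(u,y+1)$ always have a common neighbor, so this graph inherits connectedness and an odd closed walk from the weighted network.

Every node over $u$ has exactly $PA(u,v)$ neighbors over $v$. A uniform walk is therefore obtained by sampling $\mathbf x$ in the weighted network, choosing a uniform node over $x_1$, and then choosing successive uniform neighbors over $x_2,\dots,x_k$.

With probability $1-O(k^{-2})$, the walk $\mathbf x$ is direct and repeats only hub nodes, each twice. On this event, at most $2k$ pixels $(a,b)$ correspond to a pair $\{x_a,x_b\}$ traversed by $\mathbf x$. For any other pixel with $x_a\ne x_b$, the relevant shift is independent of the lifted walk. That pixel is then an edge with probability $A(x_a,x_b)$. So chord entries are unchanged, and the remaining entries have mean at most $1/K$.

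Averaged over the shifts, $\mathbb E\|Y-Y^0\|^2\le2k+O(1)$. Fixing shifts for which this bound holds proves (ii). ∎

**Proof of Theorem 3.2.** Choose the parameters and $W$ by Proposition 5.1, and the network by Proposition 5.2. If $k\le(\log n)^{3/2}$, then $L=\lfloor c_0k^{2/3}/\log k\rfloor$, so $k=o(L^2)$. In both parts of the theorem we thus have $\mathbb E\|Y-Y^0\|^2=o(L^2)$ as $L\to\infty$. Since distance to a set is $1$-Lipschitz, for large $L$ we obtain
$$
\big(\tfrac1{32}-o(1)\big)L^2\le\mathbb E\operatorname{dist}(Y,U)^2\le\mathbb E\|Y\|^2\le(4+o(1))L^2,
\qquad \mathbb E\operatorname{dist}(Y,W)^2\lesssim\varepsilon L^2 .
$$
Hence $\operatorname{err}_{\mathcal G}(U)\ge1/200$ and $\operatorname{err}_{\mathcal G}(W)\lesssim\varepsilon$. ∎

## Appendix A. Proof of Lemma 4.3

We compare the forward and backward steps of a conditioned walk by means of entropy, an idea taken from [Sağ18]. The order $H/t^2$ is suggested by continuous-time thermodynamic uncertainty relations such as [LGU20]. No result of either paper is used.

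Fix $o$ and put $v_j(x)=B^j(x,o)$. For $j\ge2$ we have $v_j\ge e^{-2H}\mathbf 1^TB^{j-2}\mathbf 1$. Hence $e^{-2H}\le v_j\le1$ for all $j\ge1$. Also, $\|B\|=1$ implies that there are at most $e^H$ indices. For $j\ge3$, define
$$
\Gamma_j=\log\frac{v_j^2}{v_{j-2}v_{j+2}},\qquad \Gamma_j^*=\max_x\Gamma_j(x)^+\le4H .
$$
For $j\ge2$, the matrix $q_j(x,y)=B(x,y)v_{j-1}(y)/v_j(x)$ is stochastic. For $j\ge4$, define the entrywise ratios $a_j=q_{j-2}/q_j$ and $b_j=q_{j+2}/q_j$. Substitution gives
$$
\Gamma_j(x)-\Gamma_{j-1}(y)=\log a_j(x,y)+\log b_j(x,y), \tag{8}
$$
$$
\Gamma_j(z)=\log b_j(z,y)-\log a_{j+1}(y,z). \tag{9}
$$
Both $a_j(x,\cdot)$ and $b_j(x,\cdot)$ have mean $1$ under $q_j(x,\cdot)$. By (8) and Jensen's inequality, $\Gamma_j^*$ is nonincreasing in $j$.

We claim that, for an absolute constant $C_3\ge2$,
$$
\Gamma_t^*\le\tfrac18\Gamma_s^*+O\big(H/(t-s)^2\big)\qquad\text{whenever } s\ge3\text{ and }t-s\ge C_3H. \tag{10}
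$$
We may assume $\Gamma_t^*>0$. Start a Markov chain $X_t,X_{t-1},\dots,X_s$ at a maximizer of $\Gamma_t$, with $X_{j-1}\sim q_j(X_j,\cdot)$. Let $\rho_j$ be the law of $X_j$, and let $\mu_j$ be the law of $(X_j,X_{j-1})$. We write $\mu(f)$ for the integral of $f$ against $\mu$.

Put $\Phi(u)=u-1-\log u\ge0$ and
$$
y_j=\rho_j(\Gamma_j),\qquad I_j=\mu_j\big(\Phi(a_j)+\Phi(b_j)\big).
$$
By (8), $I_j=y_{j-1}-y_j$. Therefore
$$
y_j\ge\Gamma_t^*,\qquad \sum_{j=s+1}^tI_j\le\Gamma_s^* . \tag{11}
$$

**Step 1: most steps are nearly reversible.** Let $\mu_j^T(y,z)=\mu_j(z,y)$, and put $\sigma_j=\big\|\sqrt{\mu_{j+1}}-\sqrt{\mu_j^T}\big\|_F^2$, with square roots taken entrywise. We show that
$$
\sum_{j=s+1}^{t-1}\sigma_j\lesssim H. \tag{12}
$$
Set $\psi_j=\sqrt{\rho_j}$ and $\nu_j(x,y)=\psi_j(x)B(x,y)\psi_{j-1}(y)$. The total mass of $\nu_j$ is $|\nu_j|=\langle\psi_j,B\psi_{j-1}\rangle\le1$. We have
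$$
c_j:=\mu_j\Big(\log\frac{\mu_j}{\nu_j}\Big)=F_j-F_{j-1},\qquad\text{where } F_j=\rho_j\Big(\log\frac{\psi_j}{v_j}\Big)\in[-H/2,\,2H].
$$
Thus $\sum_jc_j\le3H$. The inequality $\log u\ge2(1-u^{-1/2})$ gives
$$
c_j\ge\|\sqrt{\mu_j}-\sqrt{\nu_j}\|_F^2+1-|\nu_j| . \tag{13}
$$
Since $B$ is a symmetric contraction, it follows that $\|\psi_{j-1}-B\psi_j\|^2\le2c_j$ and $\|\psi_{j+1}-B\psi_j\|^2\le2c_{j+1}$.

For $u,u'\ge0$ we have $(\sqrt u-\sqrt{u'})^2u\le(u-u')^2$ and $(\sqrt u-\sqrt{u'})^2\le|u-u'|$. Using these and $B\psi_j\le\psi_{j+1}+|B\psi_j-\psi_{j+1}|$, we obtain
$$
\begin{aligned}
\Big\|\sqrt{\nu_{j+1}}-\sqrt{\nu_j^T}\Big\|_F^2
&=\sum_y\Big(\sqrt{\psi_{j+1}(y)}-\sqrt{\psi_{j-1}(y)}\Big)^2(B\psi_j)(y)\\
&\le\|\psi_{j+1}-\psi_{j-1}\|^2+\|\psi_{j+1}-\psi_{j-1}\|\,\|B\psi_j-\psi_{j+1}\|\\
&\lesssim c_j+c_{j+1}.
\end{aligned}
$$
Together with (13), this gives $\sigma_j\lesssim c_j+c_{j+1}$, which proves (12).

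**Step 2: a bound on $y_j$.** Fix $s<j<t$, and let $h=\min(\mu_{j+1},\mu_j^T)$ entrywise. Let $\mu$ be either of these two probability measures, and write $h=(1-\vartheta)\mu$ with $0\le\vartheta\le1$. Since $(u-u')^+\le2\sqrt u\,|\sqrt u-\sqrt{u'}|$, we have $\mu(\vartheta^2)\le4\sigma_j$.

Suppose that $f>0$ and $\mu(f)=1$. Then $h(\log f)=-h(\Phi(f))-\mu(\vartheta(f-1))$. The elementary bound $|u-1|\lesssim\sqrt{\Phi(u)}+\Phi(u)$ and Cauchy–Schwarz yield
$$
|h(\log f)|\lesssim\mu(\Phi(f))+\sqrt{\sigma_j\,\mu(\Phi(f))}.
$$
Apply this to $a_{j+1}(y,z)$ with $\mu=\mu_{j+1}$, and to $b_j(z,y)$ with $\mu=\mu_j^T$. By (9), this bounds the integral of $\Gamma_j(z)$ against $h$.

The $z$-marginal of $\mu_{j+1}$ is $\rho_j$, and the remainder $\mu_{j+1}-h$ has mass at most $2\sqrt{\sigma_j}$. Since $\Gamma_j\le\Gamma_s^*$, we conclude that
$$
y_j\lesssim I_j+I_{j+1}+\sqrt{\sigma_j(I_j+I_{j+1})}+\sqrt{\sigma_j}\,\Gamma_s^* .
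$$

**Step 3: averaging and iteration.** Average over $s<j<t$ and use (11) and (12). This gives
$$
\Gamma_t^*\lesssim\frac{\Gamma_s^*}{t-s}+\frac{\sqrt{H\Gamma_s^*}}{t-s}+\sqrt{\frac H{t-s}}\;\Gamma_s^* .
$$
For large $C_3$, the AM–GM inequality yields (10).

Let $\ell=\lfloor t/(8C_3H)\rfloor$. Starting from $t$, apply (10) $\ell$ times, with backward steps of lengths
$$
\big\lceil\max(2^{-i}t/8,\ C_3H)\big\rceil,\qquad 0\le i<\ell.
$$
These lengths sum to at most $t/2$. If $\ell\ge1$, then $t\ge16$, so all indices remain at least $3$. Hence
$$
\Gamma_t^*\lesssim\sum_{i\ge0}8^{-i}\,\frac{4^iH}{t^2}+8^{-\ell}H\lesssim H\big(t^{-2}+e^{-t/(8C_3H)}\big),
$$
which proves the lemma. ∎
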